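# A Short Proof of Stability for Stochastic Programs with Second Order Dominance Constraints over a Compact Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Liu and Xu for stochastic programs with relaxed second order dominance constraints. The data are Lipschitz, the outcome is concave in the decision, the decision set is compact and convex, and the Slater condition holds. The theorem states that, under small perturbations of the probability measure, optimal solutions exist, the solution set mapping is upper semicontinuous and the optimal value is calm. The proof rests on one observation: a single contraction towards the Slater point maps each of the true and perturbed feasible sets into the other. No error bound or parametric stability theorem is needed, and the constants are sharp. Convexity of the decision set is used but not stated in the preprint of Liu and Xu. We show that it cannot be omitted, and that star-shapedness about the Slater point suffices.

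**Key words.** Second order dominance, Slater condition, calmness, upper semicontinuity, sample average approximation

## 1 Introduction

Second order dominance compares random outcomes through their expected shortfalls. An integrable random variable $Z_1$ dominates another, $Z_2$, if

$$\mathbb{E}[(t-Z_1)_+]\le \mathbb{E}[(t-Z_2)_+],\qquad \forall t\in\mathbb{R},$$

where $(a)_+=\max\{a,0\}$. Dentcheva and Ruszczyński [4] proposed this relation as a constraint in optimization. Asking an outcome $G(x,\xi)$ to dominate a benchmark $Y(\xi)$, and keeping only the levels $t$ in a nonempty compact set $T\subset\mathbb{R}$, leads to the problem

$$\begin{array}{ll}\min\limits_{x} & \mathbb{E}_P[f(x,\xi)]\\ \text{s.t.} & \mathbb{E}_P[H(x,t,\xi)]\le 0,\quad \forall t\in T,\\ & x\in X,\end{array}\tag{1}$$

where

$$H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+ .$$

Our standing assumptions are those of Liu and Xu [8]. The set $X\subset\mathbb{R}^n$ is nonempty and compact, and $\xi$ has distribution $P$ with support $\Xi\subset\mathbb{R}^m$. The functions $f,G:\mathbb{R}^n\times\Xi\to\mathbb{R}$ are Lipschitz, each $G(\cdot,\xi)$ is concave, and the expectations in (1) are finite. The objective need not be convex.

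The main stability result of [8] is its Theorem 2.7. (Numbering and hypotheses quoted from [8] refer to the preprint of June 17, 2010.) Under the Slater condition, it asserts that (1) remains solvable when $P$ is replaced by a nearby measure $Q$, that the solution set is upper semicontinuous at $P$, and that the optimal value is calm at $P$. The proof has four stages. The Slater condition is transferred to $Q$. A theorem of Gugat [5] then gives an error bound uniform in $Q$. This yields Lipschitz continuity of the feasible set mapping. Finally a theorem of Klatte [7] is applied, as in the work of Dentcheva, Henrion and Ruszczyński [2] on first order dominance.

Related stability results are due to Dentcheva and Römisch [3], for convex objectives and dominance of order $k\ge2$, and to Hu, Homem-de-Mello and Mehrotra [6], for sample average approximation. Oliveira and Thompson [9] treat general expectation constraints by means of tightened and relaxed feasible sets. Under the Slater condition they use the error bound of Robinson [12]. That bound can also replace Gugat's theorem in [8], which gives the shortest earlier route to the theorem known to us. It still requires a Slater point and an error bound for the perturbed problem as well as for the true one.

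Moving a point towards a Slater point is a classical device, and we do not claim it. It underlies Robinson's bound, which is the closest ancestor of our argument; see also [1] and, for optimal values, [10, Lemma 5.5]. The simplification here lies in the choice of step. In an error bound, the step depends on the point and on the system being solved. We use one fixed step, the size of the perturbation divided by the Slater margin. One convexity inequality, for the true problem alone, then compares the two problems in both directions.

The results are as follows.

- We prove all three assertions of [8, Theorem 2.7] when $X$ is convex, or merely star-shaped about the Slater point. The only theorem used is that a continuous function attains its minimum on a nonempty compact set. The calmness constant and the radius of solvability are explicit and sharp.

- We show that a hypothesis of this kind is needed. The preprint [8] states only that $X$ is compact, but it uses convexity of $X$ when it applies Gugat's theorem on convex systems. For arbitrary compact $X$ the existence assertion is true, and we prove it. The other two assertions are false in that generality (Example 2.5).

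- Under the hypotheses of the first item and a light tail condition, we deduce exponential convergence of sample average approximation without penalization. The results of [8] on penalized problems and stationary points are not treated.

Section 2 contains the proof of the stability theorem, and Section 3 applies it to empirical measures.

We write $\|\cdot\|$ for the Euclidean norm and $d(x,\mathcal{D})$ for the distance from $x$ to a set $\mathcal{D}$. The deviation of $\mathcal{C}$ from $\mathcal{D}$ is $\mathbb{D}(\mathcal{C},\mathcal{D}):=\sup_{x\in\mathcal{C}}d(x,\mathcal{D})$. The set $X$ is *star-shaped about* $\bar x$ if it contains the segment from $\bar x$ to each of its points. A convex set is star-shaped about every one of its points.

## 2 Sensitivity analysis

Let

$$\mathscr{G}:=\{f(x,\cdot):x\in X\}\cup\{H(x,t,\cdot):x\in X,\ t\in T\}.$$

We consider Borel probability measures $Q$ on $\Xi$ under which every member of $\mathscr{G}$ is integrable. As in [8], perturbations are measured by the pseudometric of Römisch [13],

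$$\mathscr{D}(P,Q):=\sup_{g\in\mathscr{G}}\big|\mathbb{E}_P[g]-\mathbb{E}_Q[g]\big|,$$

and $\mathcal{B}(P,\epsilon):=\{Q:\mathscr{D}(P,Q)\le\epsilon\}$. For $x\in X$ put

$$f_Q(x):=\mathbb{E}_Q[f(x,\xi)],\qquad h_Q(x):=\sup_{t\in T}\mathbb{E}_Q[H(x,t,\xi)].$$

The supremum is finite because $H$ is 1-Lipschitz in $t$ and $T$ is compact. Both functions are continuous, since they inherit the Lipschitz constants of $f$ and $G$. The perturbed problem is to minimize $f_Q$ over

$$\mathcal{F}(Q):=\{x\in X:h_Q(x)\le0\}.$$

Its optimal value is denoted by $\vartheta(Q)$ and its solution set by $S_{opt}(Q)$. The definition of $\mathscr{D}$ gives

$$|f_Q(x)-f_P(x)|\le\mathscr{D}(P,Q),\qquad |h_Q(x)-h_P(x)|\le\mathscr{D}(P,Q),\qquad\forall x\in X.\tag{2}$$

**Definition 2.1** The *Slater condition* holds with point $\bar x\in X$ and margin $\delta>0$ if $h_P(\bar x)\le-\delta$. In that case we set $R:=\max_{x\in X}\|x-\bar x\|$.

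**Lemma 2.2** *Let the Slater condition hold and let $X$ be star-shaped about $\bar x$. Suppose $r:=\mathscr{D}(P,Q)\le\delta$. Then the map*

$$A(x):=\Big(1-\frac r\delta\Big)x+\frac r\delta\,\bar x$$

*sends $\mathcal{F}(P)$ into $\mathcal{F}(Q)$ and $\mathcal{F}(Q)$ into $\mathcal{F}(P)$. It moves each point of $X$ by at most $Rr/\delta$.*

**Proof.** For $x\in X$ we have $A(x)\in X$ and $\|A(x)-x\|=(r/\delta)\|\bar x-x\|\le Rr/\delta$. Since $G(\cdot,\xi)$ is concave, $H(\cdot,t,\xi)$ is convex. Taking the expectation under $P$ and the supremum over $t$ in the convexity inequality gives

$$h_P(A(x))\le\Big(1-\frac r\delta\Big)h_P(x)+\frac r\delta\,h_P(\bar x)\le (h_P(x))_+-r.\tag{3}$$

If $x\in\mathcal{F}(P)$, then $h_P(A(x))\le-r$ by (3), so $h_Q(A(x))\le0$ by (2).

If $x\in\mathcal{F}(Q)$, then $h_P(x)\le r$ by (2), so $h_P(A(x))\le0$ by (3). ■

Let $L$ be a Lipschitz constant of $f_P$ on $X$. If the Lipschitz modulus of $f(\cdot,\xi)$ is bounded by an integrable function $\kappa(\xi)$, as in [8], one may take $L=\mathbb{E}_P[\kappa(\xi)]$.

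**Theorem 2.3** *Let the Slater condition hold, and let $X$ be convex or, more generally, star-shaped about $\bar x$. Put $L^*:=1+LR/\delta$. Then*

*(i) $S_{opt}(Q)$ is nonempty and compact for every $Q\in\mathcal{B}(P,\delta)$;*

*(ii) $S_{opt}(\cdot)$ is Berge upper semicontinuous at $P$: for every open set $U\supseteq S_{opt}(P)$ there is $\epsilon>0$ such that $S_{opt}(Q)\subseteq U$ for all $Q\in\mathcal{B}(P,\epsilon)$;*

*(iii) $\vartheta$ is continuous at $P$, and*

$$|\vartheta(Q)-\vartheta(P)|\le L^*\mathscr{D}(P,Q),\qquad\forall Q\in\mathcal{B}(P,\delta).$$

*Assertion (i) holds without convexity or star-shapedness of $X$.*

**Proof.** Let $r:=\mathscr{D}(P,Q)\le\delta$.

Part (i). By (2), $h_Q(\bar x)\le-\delta+r\le0$. Thus the compact set $\mathcal{F}(Q)$ is nonempty, and the minimizers of the continuous function $f_Q$ over it form a nonempty compact set.

Part (iii). Take $x\in S_{opt}(P)$ and $y\in S_{opt}(Q)$. By Lemma 2.2 and (2),

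$$\vartheta(Q)\le f_Q(A(x))\le f_P(A(x))+r\le\vartheta(P)+L^*r,\tag{4}$$

$$\vartheta(P)\le f_P(A(y))\le f_P(y)+LRr/\delta\le\vartheta(Q)+L^*r.\tag{5}$$

Part (ii). The continuous function $\phi:=\max\{f_P-\vartheta(P),\,h_P\}$ is positive on $X\setminus S_{opt}(P)$. Hence there is $c>0$ with $\phi\ge c$ on the compact set $X\setminus U$. By (2) and (4), $\phi\le(1+L^*)r$ on $S_{opt}(Q)$. Therefore $S_{opt}(Q)\subseteq U$ whenever $r\le\delta$ and $(1+L^*)r<c$. ■

This finishes the proof of the stability theorem. Part (ii) is the usual compactness argument behind Berge's maximum theorem.

The same inequalities quantify (ii). Following Rachev and Römisch [11], define the growth function and its inverse by

$$\Psi(\nu):=\inf\{f_P(x)-\vartheta(P):x\in\mathcal{F}(P),\ d(x,S_{opt}(P))\ge\nu\},$$

$$\Psi^{-1}(v):=\sup\{\nu\ge0:\Psi(\nu)\le v\},$$

with $\inf\emptyset=+\infty$.

**Corollary 2.4** *Under the hypotheses of Theorem 2.3, if $r:=\mathscr{D}(P,Q)\le\delta$, then*

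$$\mathbb{D}(S_{opt}(Q),S_{opt}(P))\le Rr/\delta+\Psi^{-1}(2L^*r).$$

**Proof.** Let $y\in S_{opt}(Q)$. Then $A(y)\in\mathcal{F}(P)$, and (4) and (5) give $f_P(A(y))-\vartheta(P)\le2L^*r$. Hence $d(A(y),S_{opt}(P))\le\Psi^{-1}(2L^*r)$. It remains to add $\|y-A(y)\|\le Rr/\delta$. ■

This gives [8, Corollary 2.8] with the constant $\max\{R/\delta,L^*\}$. There the infimum defining $\Psi$ is taken over $X$, which can only enlarge $\Psi^{-1}$.

The next example shows that compactness of $X$ alone is insufficient, and that the constants in Theorem 2.3 are sharp.

**Example 2.5** Let $P$ be uniform on $\Xi=\{-2,2\}$, let $L>0$, and take

$$f(x,\xi)=Lx-\xi,\qquad G(x,\xi)=x+\xi,\qquad Y=0,\qquad T=[3,4].$$

Let $X$ be $\{0,1\}$ or $[0,1]$. Then $H(x,t,\xi)=-x-\xi$ on $X\times T\times\Xi$. For $s\in[0,2]$ let $Q_s$ be the probability measure on $\Xi$ with mean $-s$, so that $Q_0=P$. We have

$$f_{Q_s}(x)=Lx+s,\qquad h_{Q_s}(x)=s-x,\qquad\mathscr{D}(P,Q_s)=s.$$

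The Slater condition holds with $\bar x=1$ and $\delta=R=1$. Moreover $S_{opt}(P)=\{0\}$ and $\vartheta(P)=0$.

(a) If $X=\{0,1\}$, then $S_{opt}(Q_s)=\{1\}$ and $\vartheta(Q_s)=L+s$ for $0<s\le1$. Neither upper semicontinuity of $S_{opt}$ nor continuity of $\vartheta$ holds at $P$.

(b) If $X=[0,1]$, then $\vartheta(Q_s)=(1+L)s=L^*\mathscr{D}(P,Q_s)$ for $s\le\delta$, while $\mathcal{F}(Q_s)=\emptyset$ for $s>\delta$. So in general $L^*$ cannot be decreased and the radius $\delta$ cannot be increased.

**Remark 2.6** The proof uses very little about the perturbed problem.

(i) It applies unchanged when $f_Q$ and $h_Q$ are replaced by any lower semicontinuous functions within uniform distance $r\le\delta$ of $f_P$ and $h_P$. Such a perturbed constraint need not have a linear error bound. For instance, in Example 2.5(b) with $0<r\le1$, take $\tilde h(x)=(r-x)^2$ for $x\le r$ and $\tilde h(x)=r-x$ for $x\ge r$. Then $|\tilde h-h_P|\le r$, but a point $x<r$ has residual $(r-x)^2$ and distance $r-x$ from the feasible set. Thus the error bound for the perturbed problem, which is the central step in [8], is not implicit in our argument.

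(ii) Joint Lipschitz continuity of $f$ and $G$ can be replaced by measurability in $\xi$ together with the bound $\kappa(\xi)$ on the modulus of $f(\cdot,\xi)$, provided $P$ and $Q$ integrate $\kappa$ and $Y$. Indeed, $f_Q$ is then Lipschitz. Also $h_Q$ is lower semicontinuous by Fatou's lemma, because the finite concave function $G(\cdot,\xi)$ is continuous. The same holds for $P$, and lower semicontinuity suffices for both minimizations in the proof of Theorem 2.3.

## 3 Empirical probability measure

We return to the standing assumptions of Section 1. Let $\xi^1,\xi^2,\dots$ be independent with distribution $P$, and let $P_N$ put mass $1/N$ at each of $\xi^1,\dots,\xi^N$. Replacing $P$ by $P_N$ in (1) gives the sample average approximation. In [8, Theorem 3.10] its convergence is studied through exact penalization. Theorem 2.3 allows us to treat the constrained problem directly, with a standard covering argument.

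We use the strong law of large numbers and the Cramér–Chernoff bound. The latter concerns independent copies of a random variable whose moment generating function is finite near zero. It states that for each $a>0$ there is $K>0$ such that, for all $N$, the average of $N$ copies differs from the mean by more than $a$ with probability at most $2e^{-KN}$.

**Theorem 3.1** *Let the hypotheses of Theorem 2.3 hold.*

*(i) With probability one, $S_{opt}(P_N)\neq\emptyset$ for all large $N$, $\vartheta(P_N)\to\vartheta(P)$, and $\mathbb{D}(S_{opt}(P_N),S_{opt}(P))\to0$.*

*(ii) Suppose also that, for each $g\in\mathscr{G}$, the moment generating function of $g(\xi)$ is finite near zero. Then for every $\alpha>0$ there are $C,K>0$ such that, for all $N$,*

$$S_{opt}(P_N)\ne\emptyset,\qquad|\vartheta(P_N)-\vartheta(P)|\le\alpha,\qquad\mathbb{D}(S_{opt}(P_N),S_{opt}(P))\le\alpha\tag{6}$$

*outside an event of probability at most $Ce^{-KN}$.*

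**Proof.** Fix $\alpha>0$. By Theorem 2.3 there is $\epsilon>0$ such that $\mathscr{D}(P,P_N)\le\epsilon$ implies (6). The functions $f$ and $H$ are Lipschitz in $(x,t)$ uniformly in $\xi$, and $X\times T$ is compact. So there are $g_1,\dots,g_M\in\mathscr{G}$ such that every $g\in\mathscr{G}$ is within $\epsilon/3$ of some $g_j$, uniformly on $\Xi$. Consequently (6) holds whenever

$$\max_{1\le j\le M}\big|\mathbb{E}_{P_N}[g_j]-\mathbb{E}_P[g_j]\big|\le\epsilon/3.\tag{7}$$

Part (i). By the strong law, with probability one (7) holds for all large $N$. Apply this with $\alpha=1,1/2,1/3,\dots$.

Part (ii). Apply the Cramér–Chernoff bound to each $g_j$ with $a=\epsilon/3$, and let $K$ be the least of the resulting exponents. Then (7) fails with probability at most $2Me^{-KN}$. ■

## References

[1] D. P. Bertsekas, A note on error bounds for convex and nonconvex programs, *Computational Optimization and Applications*, Vol. 12, pp. 41–51, 1999.

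[2] D. Dentcheva, R. Henrion and A. Ruszczyński, Stability and sensitivity of optimization problems with first order stochastic dominance constraints, *SIAM Journal on Optimization*, Vol. 18, pp. 322–337, 2007.

[3] D. Dentcheva and W. Römisch, Stability and sensitivity of stochastic dominance constrained optimization models, *SIAM Journal on Optimization*, Vol. 23, pp. 1672–1688, 2013.

[4] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization*, Vol. 14, pp. 548–566, 2003.

[5] M. Gugat, Error bounds for infinite systems of convex inequalities without Slater's condition, *Mathematical Programming, Ser. B*, Vol. 88, pp. 255–275, 2000.

[6] J. Hu, T. Homem-de-Mello and S. Mehrotra, Sample average approximation of stochastic dominance constrained programs, *Mathematical Programming*, Vol. 133, pp. 171–201, 2012.

[7] D. Klatte, A note on quantitative stability results in nonlinear optimization, *Seminarbericht Nr. 90*, Sektion Mathematik, Humboldt-Universität zu Berlin, pp. 77–86, 1987.

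[8] Y. Liu and H. Xu, Stability and sensitivity analysis of stochastic programs with second order dominance constraints, preprint, June 17, 2010. Journal version: Stability analysis of stochastic programs with second order dominance constraints, *Mathematical Programming*, Vol. 142, pp. 435–460, 2013.

[9] R. I. Oliveira and P. Thompson, Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints, arXiv:1705.00822.

[10] L. Pfeiffer, X. Tan and Y. Zhou, Duality and approximation of stochastic optimal control problems under expectation constraints, arXiv:2007.00561.

[11] S. T. Rachev and W. Römisch, Quantitative stability in stochastic programming: the method of probability metrics, *Mathematics of Operations Research*, Vol. 27, pp. 792–818, 2002.

[12] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control*, Vol. 13, pp. 271–273, 1975.

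[13] W. Römisch, Stability of stochastic programming problems, in *Stochastic Programming*, A. Ruszczyński and A. Shapiro, eds., Elsevier, Amsterdam, pp. 483–554, 2003.
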